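# Scale-Invariant Criteria That Permit Arm Elimination Are Rank Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

The winning probability and the dominance score compare bandit arms through the ranks of their rewards, so they do not depend on the reward scale. Under both criteria, however, a clearly inferior arm can decide which leading arm wins, and it cannot be discarded. We determine which scale-invariant criteria avoid this defect when the answer may be a mixture of arms. A criterion is stable, respects stochastic dominance, permits elimination, and breaks ties if and only if it is a *rank contest* whose prize function is a single step or is convex. In a rank contest, each arm is scored by the rank of its reward within the selected mixture itself. Steps give quantiles, and a linear prize gives von Neumann winners. For every bounded prize on this list, one algorithm finds an $\epsilon$-optimal mixture with $\tilde O(\sum_a(\Delta_a+\epsilon)^{-2})$ samples, and this dependence on the gaps is near-optimal. Mixing is necessary to go beyond quantiles: every other regular score for selecting a single arm forces some arm with a constant gap to be sampled $\Omega(\Delta_{\min}^{-2})$ times.

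## 1. Introduction

Many experiments produce outcomes that can be ordered but have no natural unit. Clinical grades, relevance ratings, and the scores of a learned evaluator are examples. An increasing change of scale can reverse the order of two mean rewards. In such settings, the definition of the best arm should use ranks only.

Several definitions meet this requirement. For arms with reward CDFs $F_1,\dots,F_K$, one may compare a fixed quantile or the winning probability $W_a=\int\prod_{k\ne a}F_k\,dF_a$. Sim and Kim (2026) introduced the dominance score
$$D_a=\int\min_kF_k\,dF_a .$$
They sought a scale-invariant criterion that uses the whole reward distribution and costs no more than classical best-arm identification, namely $\tilde O(\sum_a\Delta_a^{-2})$ samples for gaps $\Delta_a$.

The classical cost is attained by discarding poor arms early, which the dominance score does not allow. Let $V_j$ be the uniform law on $[j,j+1]$, and take
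$$A=V_2,\qquad B=0.48V_1+0.52V_3,\qquad C=0.7V_0+0.3V_4 .$$
The scores are $D_A=0.3648$, $D_B=0.3398$ and $D_C=0.255$. If the last-ranked arm $C$ is removed, $D_A$ is unchanged and $D_B$ rises to $0.3848$. The winner changes.

This raises a question that the analysis of any one score cannot settle. *Which scale-invariant criteria permit elimination, and can they be learned at the classical cost?* Our contributions are the following.

- We classify these criteria without assuming a score, a transitive ranking, or an expected-utility form (Theorem 3). Every criterion satisfying four basic requirements contains a rank contest. With a tie-breaking requirement, the criteria are exactly the quantiles and the contests with convex prizes.
- We prove that quantiles are the only regular single-arm rules under which poor arms can be sampled lightly (Theorem 5). This covers the dominance score, the winning probability, and the Borda score at once.
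- We give an algorithm that learns every rank contest with $\tilde O(K/\epsilon^2)$ samples. For steps and bounded convex prizes it uses $\tilde O(\sum_a(\Delta_a+\epsilon)^{-2})$ samples (Theorem 10). The constants are universal, and the target mixture need not be unique or well conditioned. Theorem 7 gives the corresponding lower bound.

## 2. Related Work

Elimination methods and their gap-dependent cost are standard for mean rewards (Even-Dar et al., 2006; Kaufmann et al., 2016) and for quantiles (Szörényi et al., 2015; Howard and Ramdas, 2022). Poor arms are known to require heavy sampling under two particular rank-based scores. Xu et al. (2019) show this for the Borda score, and Yang and Zhang (2026) show it for the winning probability with Gaussian arms. Theorem 5 establishes the phenomenon for every regular score other than a quantile rule.

It is classical that scale invariance together with a transitive ranking leads to quantiles (Gevers, 1979; Chambers, 2007). Brandl and Brandt (2020) show that mixtures allow consistent choice without transitivity, and characterize a social welfare function in that setting. Several rank contests are already familiar. The linear prize gives the maximal lottery (Fishburn, 1984), or von Neumann winner (Dudík et al., 2015), of the comparison axiomatized by Blavatskyy (2006). Power prizes are related to stable lotteries (Cheng et al., 2020). Rank games under a mean constraint appear in Bell and Cover (1980), Myerson (1993), and Alpern and Howard (2017). Rank-transformed objectives also appear in evolutionary optimization (Ollivier et al., 2017). Our contribution is that no other minimal criteria exist. The proof adapts the strategy of Nash (1950), which observes the choice from one budget set and transfers it to all other problems.

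Gap-dependent identification in noisy matrix games has been studied for pure equilibria (Maiti et al., 2024) and for games with two columns (Maiti et al., 2023). We observe rewards instead of matrix entries, and we allow nonlinear prizes and arbitrary supports. Our algorithm uses optimistic CDFs as in Keramati et al. (2020) and optimistic equilibria as in O'Donoghue et al. (2021). One step of its analysis resembles the self-bounding argument of Saha and Gaillard (2022).

## 3. Problem Formulation

A pull of arm $a\in[K]$ returns an independent reward with unknown CDF $F_a$. Let $\mathcal P$ be the set of CDFs on $[0,1]$ whose density lies between two positive constants, which may depend on the CDF. This set is convex and closed under pointwise minima and maxima. It is also a group under composition, with identity $I(u)=u$.

Convergence of CDFs means uniform convergence. We say that $F$ *dominates* $G$ if $F\le G$, and *strictly dominates* $G$ if $F<G$ on $(0,1)$. For an instance $\nu=(F_1,\dots,F_K)\in\mathcal P^K$ and a probability vector $w$, write $F_w=\sum_kw_kF_k$. These mixtures form the set $\operatorname{conv}\nu$.

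### 3.1 Criteria That Permit Elimination

**Definition 1.** A *criterion* assigns to each instance $\nu$, of any size, a nonempty set $\mathcal C(\nu)\subseteq\operatorname{conv}\nu$ that depends only on the set $\{F_1,\dots,F_K\}$. We consider five requirements.

- **(A1) Scale invariance.** $\mathcal C(F_1\circ g,\dots,F_K\circ g)=\mathcal C(\nu)\circ g$ for every $g\in\mathcal P$.
- **(A2) Stability.** If $\nu^n\to\nu$ in $\mathcal P^K$, $F^n\in\mathcal C(\nu^n)$ and $F^n\to F$, then $F\in\mathcal C(\nu)$.
- **(A3) Dominance.** No member of $\operatorname{conv}\nu$ strictly dominates a member of $\mathcal C(\nu)$. If some member of $\operatorname{conv}\nu$ dominates $G\in\mathcal P$, then $\mathcal C(\nu)\subseteq\mathcal C(\nu\cup\{G\})$.
- **(A4) Elimination.** If $F\in\mathcal C(\nu)$, $\nu'\subseteq\nu$ and $F\in\operatorname{conv}\nu'$, then $F\in\mathcal C(\nu')$.
- **(A5) Tie-breaking.** If $F\in\mathcal C(F,G)$ and $F'$ strictly dominates $F$, then $G\notin\mathcal C(F',G)$.

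Requirement (A4) says that a best answer remains best after arms it does not use are deleted. Requirement (A5) says that a tie between two arms does not survive a strict improvement of one of them.

**Definition 2.** A *prize* is a nondecreasing, left-continuous, integrable, nonconstant function $\phi:(0,1)\to[0,\infty)$, extended to the endpoints by its limits. It is a *step* if it takes exactly two values. For continuous CDFs $F,G$ on $\mathbb R$, put
$$U(G,F)=\int\phi(F)\,dG,\qquad \bar\phi=\int_0^1\phi(u)\,du=U(F,F).$$
The *rank contest* with prize $\phi$ is
$$\mathcal C_\phi(\nu)=\{F\in\operatorname{conv}\nu:\ U(F_k,F)\le\bar\phi\ \text{ for all }k\}.$$

Thus a reward is paid according to its rank within $F$. The mixture $F$ is selected when no arm earns more than $F$ itself. Three examples follow.

- For $\phi(u)=\mathbb I(u>\tau)$, the contest selects the mixtures with the largest $\tau$-quantile.
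- For $\phi(u)=u$, no arm beats the selected mixture with probability above $1/2$.
- For $\phi(u)=u^m$, no arm beats $m$ independent draws from the selected mixture with probability above $1/(m+1)$.

Let $\mu=d\phi$ be the Stieltjes measure of the prize on $(0,1)$. For $F,G\in\mathcal P$, the value $U(G,F)$ is finite, and Fubini's theorem gives
$$\bar\phi-U(G,F)=\int\big(G\circ F^{-1}-I\big)\,d\mu .\tag{1}$$

**Theorem 3 (Classification).**

1. *Every rank contest is a criterion satisfying (A1)–(A4). Conversely, every criterion $\mathcal C$ satisfying (A1)–(A4) has a prize $\phi$ such that $\mathcal C_\phi(\nu)\subseteq\mathcal C(\nu)$ for all $\nu$. The rank contests are exactly the inclusion-minimal such criteria.*
2. *A criterion satisfies (A1)–(A5) if and only if it equals $\mathcal C_\phi$ for a prize that is a step or is convex.*

*A rank contest determines its prize up to a positive affine transformation.*

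*Proof sketch.* Offer the criterion all distributions of a nonnegative reward with mean at most one, and let $\phi$ be the quantile function of its choice. After rewards are replaced by their ranks, the offered set becomes $\{G:\int\phi\,dG\le1\}$ and the choice becomes $I$. If $F\in\mathcal C_\phi(\nu)$, then replacing rewards by their ranks within $F$ places $\nu$ inside this set. Elimination then gives $F\in\mathcal C(\nu)$.

The offered set is not a finite instance, so Appendix A.1 takes a limit and rules out degenerate choices. For part 2, tie-breaking yields a second-order inequality for $\mu$ whose only solutions are steps and convex prizes.

In particular, a strictly concave prize, which would favor consistent rewards, violates (A5).

### 3.2 Scores That Select a Single Arm

One could drop (A4) and hope that a better algorithm still samples poor arms lightly. We show that this is impossible.

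For a score $S:\mathcal P^K\to\mathbb R^K$, the *lead* of arm $a$ is $M_a=S_a-\max_{b\ne a}S_b$. The arm is a *winner* if $M_a\ge0$ and the *sole winner* if $M_a>0$. Write $\Delta^S_a=\max_bS_b-S_a$, and let $\Delta^S_{\min}$ be the lead of the sole winner. An algorithm is *$\delta$-correct* if it returns the sole winner with probability at least $1-\delta$ whenever one exists.

Define
$$F^{[\eta]}=\frac{F}{F+e^\eta(1-F)} .$$
This operation multiplies the odds of exceeding each threshold by $e^\eta$, and successive shifts add. Let $\nu^{a,\eta}$ be the instance $\nu$ with $F_a$ replaced by $F_a^{[\eta]}$.

**Definition 4.** A score is *regular* if the following hold.

- **(S1)** It is unchanged when all CDFs are composed with the same $g\in\mathcal P$ as in (A1), and relabeling the arms relabels the scores.
- **(S2)** It is Lipschitz with respect to $\max_k\|F_k-F_k'\|_\infty$.
- **(S3)** Replacing $F_a$ by a dominating CDF does not decrease $M_a$.
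- **(S4)** If $M_a(\nu)=0$, then $\liminf_{\eta\to0}M_a(\nu^{a,\eta})/\eta>0$.

A score is a *quantile rule* if, for some fixed $\tau\in(0,1)$, its winners are always exactly the maximizers of $F_a^{-1}(\tau)$.

**Theorem 5 (Lower Bound for Single-Arm Scores).** *Let $\delta\in(0,1/2)$.*

1. *Let $S$ be a regular score on $K\ge3$ arms that is not a quantile rule. There are constants $c,\gamma>0$ and a sequence of instances with $\Delta^S_{\min}\to0$, all independent of $\delta$, with the following property. Each instance has an arm $j$ with $\Delta^S_j\ge\gamma$ whose number of pulls, under every $\delta$-correct algorithm, satisfies*
$$\mathbb E[N_j]\ge\frac{c}{(\Delta^S_{\min})^2}\log\frac1{2.4\delta}.$$
2. *Suppose $S$ is defined and regular for every $K\ge3$, and $S_a$ depends only on $F_a$ and the set $\{F_1,\dots,F_K\}$. If its three-arm version is not a quantile rule, then the same conclusion holds for $K-2$ arms simultaneously. Here $c$, $\gamma$ and the values of $\Delta^S_{\min}$ do not depend on $K$.*

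The winning probability and the Borda score satisfy the hypotheses of part 1. The dominance score satisfies those of both parts (Lemma 13). It therefore has instances that cost $\Omega(K/(\Delta^S_{\min})^2)$ samples, although the inverse squared gaps sum to $O(K+(\Delta^S_{\min})^{-2})$.

The proof also applies to an algorithm truncated at a high-probability sample bound. Hence the gap-based upper bound stated by Sim and Kim (2026) cannot hold in general. Their analysis relies on a $\tilde O(t^{-1/2})$ error bound for arms pulled only $O(\log t)$ times, which Lemma 14 excludes. We use none of their estimates.

### 3.3 The Identification Problem

**Definition 6.** Weights $w$ are *$\epsilon$-optimal* for the prize $\phi$ if
$$\int\phi\big((F_w-\epsilon)_+\big)\,dF_k\le\bar\phi\qquad\text{for all }k .$$
For a prize with values in $[0,1]$ and a mixture $F^\star\in\mathcal C_\phi(\nu)$, the *gap* of arm $a$ is $\Delta_a=\bar\phi-U(F_a,F^\star)\ge0$.

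The definition lowers the rank of each challenger by $\epsilon$. For an $L$-Lipschitz prize it implies $U(F_k,F_w)\le\bar\phi+L\epsilon$. For a step at $\tau<1-\epsilon$ it is the usual condition $F_w^{-1}(\tau+\epsilon)\ge\max_kF_k^{-1}(\tau)$.

**Theorem 7 (Sample Complexity Lower Bound).** *Let $\phi$ take values in $[0,1]$, and let $\kappa=\int\min(u,1-u)\,d\mu(u)$. For any $\Delta_2,\dots,\Delta_K\in[10\epsilon,\kappa/2]$, there is an instance with gaps $0,\Delta_2,\dots,\Delta_K$ for which the following holds. Every algorithm that returns $\epsilon$-optimal weights with probability at least $1-\delta>1/2$ on all instances satisfies*
$$\mathbb E[N_a]\ge\frac{\kappa^2}{6\Delta_a^2}\log\frac1{2.4\delta}\qquad\text{for all }a\ge2 .$$

## 4. Proposed Estimation Procedure

The dominance score compares each arm with an envelope that any arm may shape. A rank contest compares each arm with a mixture, whose estimation error is only a weighted average of the individual errors. We use this fact to certify a mixture without estimating all CDFs to the same accuracy.

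### 4.1 Optimistic Distribution Estimation

Suppose arm $a$ has been pulled $n=N_a$ times. Let $x_1<\dots<x_n$ be its rewards, which are almost surely distinct, and set $x_{n+1}=2$. Let $\tilde F_a$ be the piecewise linear CDF with knots $\tilde F_a(x_i)=(i-1)/n$ for $i\le n+1$. Define
$$\beta(n)=\sqrt{\frac{\log(8Kn^2/\delta)}{2n}},\qquad b_a=\min\{1,\beta(N_a)\},\qquad \underline F_a=(\tilde F_a-b_a)_++b_aV_2 ,$$
where $V_2$ is the uniform CDF on $[2,3]$. The continuous CDF $\underline F_a$ moves the lowest mass $b_a$ above all possible rewards.

**Lemma 8.** *With probability at least $1-\delta/2$, for all arms and at all times,*
$$F_a-3b_a\le\underline F_a\le F_a .\tag{2}$$

*Proof.* Let $\hat F_a$ be the empirical CDF. By Lemma 15 and a union bound, $\|\hat F_a-F_a\|_\infty\le b_a$ holds throughout, except with probability $K\sum_n\delta/(4Kn^2)<\delta/2$. Also $\hat F_a-1/n\le\tilde F_a\le\hat F_a$ and $1/n\le b_a$. These give the lower bound, and the upper bound for $x\le2$. For $x>2$ we have $F_a(x)=1$. ∎

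### 4.2 A Certificate for the Optimistic Mixture

By Lemma 11, there are weights $w$ such that $H=\sum_kw_k\underline F_k$ satisfies
$$U(\underline F_k,H)\le\bar\phi\qquad\text{for all }k.\tag{3}$$
Finding them is a convex program when $\phi$ is convex. For a step, it suffices to take an arm with the largest optimistic quantile.

**Lemma 9.** *Assume (2) and (3), and put $r=3\sum_aw_ab_a$.*

1. *The weights $w$ are $r$-optimal.*
2. *If $\phi$ takes values in $[0,1]$ and is a step or convex, then $\sum_aw_a\Delta_a\le r$ for every choice of $F^\star\in\mathcal C_\phi(\nu)$.*

*Proof.* By (2), $(F_w-r)_+\le H\le F_w$, and $\underline F_k$ dominates $F_k$. Hence
$$\int\phi\big((F_w-r)_+\big)\,dF_k\le U(F_k,H)\le U(\underline F_k,H)\le\bar\phi ,$$
which proves the first claim.

Averaging over $k$ gives $U(F^\star,H)\le\bar\phi$. Lemma 12 then gives $U(H,F^\star)\ge\bar\phi$. The function $\phi\circ F^\star$ is nondecreasing with values in $[0,1]$, so
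$$\sum_aw_a\Delta_a=\bar\phi-U(F_w,F^\star)\le U(H,F^\star)-U(F_w,F^\star)\le\|H-F_w\|_\infty\le r .\qquad∎$$

## 5. Proposed Algorithm

The algorithm repeatedly solves the optimistic contest. It samples each arm in proportion to that arm's contribution to the error bound $r$.

> **Algorithm 1: Optimistic Rank Contest (ORC)**
>
> **Input:** a prize $\phi$ and $\epsilon,\delta\in(0,1)$.
>
> Pull each arm once. Then repeat:
> 1. Compute $b_a$ and $\underline F_a$ for all $a$, and find weights $w$ satisfying (3).
> 2. If $3\sum_aw_ab_a\le\epsilon$, return $w$.
> 3. Otherwise, pull arm $a$ with probability $w_ab_a/\sum_kw_kb_k$.

**Theorem 10 (Sample Complexity).** *There is an absolute constant $C$ for which the following holds. Suppose $\phi$ takes values in $[0,1]$ and is a step or convex. Define the gaps from any $F^\star\in\mathcal C_\phi(\nu)$. With probability at least $1-\delta$, ORC returns $\epsilon$-optimal weights with $\sum_aw_a\Delta_a\le\epsilon$ after at most*
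$$C\sum_{a=1}^K\frac1{(\Delta_a+\epsilon)^2}\log\frac{4K}{\delta(\Delta_a+\epsilon)}$$
*pulls. For an arbitrary prize, the same statement holds with every $\Delta_a$ replaced by $0$.*

*Proof.* On the event of Lemma 8, the output has the stated properties by Lemma 9. It remains to bound the number of pulls.

Put $d_a=\Delta_a+\epsilon\le2$, and call arm $a$ *saturated* if $12b_a\le d_a$. Consider an iteration in which (2) holds and the algorithm does not stop. Then $\epsilon<r$ and $\sum_aw_a\Delta_a\le r$. Therefore
$$\sum_{a\text{ saturated}}w_ab_a\le\frac1{12}\sum_aw_ad_a\le\frac r6=\frac12\sum_aw_ab_a .$$
So the pulled arm is unsaturated with probability at least $1/2$.

Let $n_a=\min\{n:12\beta(n)\le d_a\}$ and $M=\sum_an_a$. Since $\beta$ is decreasing, an unsaturated arm has $N_a<n_a$. Thus the loop makes fewer than $M$ pulls of unsaturated arms.

Set $Z_t=1$ if the algorithm stops by iteration $t$, or (2) fails at the start of that iteration, or that iteration pulls an unsaturated arm. Otherwise set $Z_t=0$. Each $Z_t$ has conditional mean at least $1/2$ given the past. The Azuma–Hoeffding inequality gives
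$$\mathbb P\Big(\sum_{t\le4M}Z_t<M\Big)\le e^{-M/2}\le\delta/2 ,$$
where we used $M\ge18\log(8K/\delta)$.

Outside this event, and on the event of Lemma 8, the algorithm must stop within $4M$ iterations. It then uses at most $K+4M\le5M$ pulls. Finally, $n_a=O\big(d_a^{-2}\log(4K/(\delta d_a))\big)$. ∎

For a fixed prize, the first bound matches Theorem 7 up to logarithmic factors on every gap profile considered there whose smallest positive gap is of order $\epsilon$. The second bound has the optimal order $K/\epsilon^2$, up to logarithms, for every bounded prize. If $F^\star=F_1$ and all other gaps exceed $2\epsilon$, then $w_1>1/2$, so the best arm is identified exactly.

## A. Missing Proofs

### A.1 Proof of the Classification (Theorem 3)

Lemma 11 shows that rank contests satisfy (A1)–(A4). Now let $\mathcal C$ be any criterion satisfying these requirements.

**Step 1. Transferring a choice.** Suppose $F\in\mathcal C(\nu)$, and each of $H_1,\dots,H_m\in\mathcal P$ is dominated by some member of $\operatorname{conv}\nu$. Add the arms $F,H_1,\dots,H_m$ using (A3), and delete the others using (A4). This gives
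$$F\in\mathcal C(F,H_1,\dots,H_m).\tag{4}$$

**Step 2. Construction of the prize.** For $n\ge2$, divide $[0,1]$ into $n^2+1$ equal cells, numbered $0,\dots,n^2$ from left to right. Give cell $j$ the price $j/n$. Let $\mathcal B_n$ be the polytope of distributions that have constant density on each cell and mean price at most one.

Let $\nu^n$ have one arm $(1-n^{-2})B+n^{-2}I$ for each vertex $B$ of $\mathcal B_n$. These arms belong to $\mathcal P$, and
$$\operatorname{conv}\nu^n=(1-n^{-2})\mathcal B_n+n^{-2}I .$$

Choose $F^n\in\mathcal C(\nu^n)$, and let $\pi_n$ be the law of the price under $F^n$. Its mean is at most $1+1/n$. Pass to a subsequence along which $\pi_n$ converges weakly to a law $\pi$ on $[0,\infty)$. Let $\phi$ be the left-continuous quantile function of $\pi$. Then
$$\bar\phi\le1\qquad\text{and}\qquad\pi\big([0,\phi(v)]\big)\ge v\quad\text{for }v\in(0,1).$$

**Step 3. Reachable distributions.** For $G\in\mathcal P$, define
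$$\rho_n(G)=\min_{H\in\operatorname{conv}\nu^n}\big\|\big(H\circ(F^n)^{-1}-G\big)_+\big\|_\infty .$$
Call $G$ *reachable* if $\rho_n(G)\to0$. Each $\rho_n$ is 1-Lipschitz, so the reachable set is closed in $\mathcal P$. We claim that
$$G_1,\dots,G_m\text{ reachable}\quad\Longrightarrow\quad I\in\mathcal C(I,G_1,\dots,G_m).\tag{5}$$

Let $H^n_k$ attain $\rho_n(G_k)$, and put $G^n_k=\max\{G_k,H^n_k\circ(F^n)^{-1}\}\in\mathcal P$. Then $G_k^n\to G_k$, and $H^n_k$ dominates $G^n_k\circ F^n$. By (4) and (A1), $I\in\mathcal C(I,G^n_1,\dots,G^n_m)$. Now (A2) gives (5).

**Step 4. A sufficient condition for reachability.** We show that $G$ is reachable if
$$\int_\theta^1\phi\,dG<1\qquad\text{for every }\theta\in(0,1/2).\tag{6}$$

Fix $\theta$, and choose $s>0$ with $\int_\theta^1\phi\,dG+2s\le1$. Draw $Y\sim G$. If $Y\in(\theta,1-\theta)$, let $X_n$ be uniform on cell $\lceil n(\phi(Y)+s)\rceil$. Otherwise let $X_n$ be uniform on cell $0$.

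Since $\phi(1-\theta)<\infty$, the required cells exist for all large $n$. For such $n$, the price of $X_n$ in the first case lies in $[\phi(Y)+s,\phi(Y)+2s]$. So the law of $X_n$ belongs to $\mathcal B_n$. Let $H^n$ be the corresponding member of $\operatorname{conv}\nu^n$.

When $Y\in(\theta,1-\theta)$, every cell with price below $\phi(Y)+s$ lies to the left of $X_n$. The portmanteau theorem then gives
$$\liminf_nF^n(X_n)\ge\liminf_n\pi_n\big([0,\phi(Y)+s)\big)\ge\pi\big([0,\phi(Y)+s)\big)\ge Y .$$
Consequently, for every $u$,
$$\limsup_nH^n\circ(F^n)^{-1}(u)=\limsup_n\mathbb P\big(F^n(X_n)\le u\big)\le G(u)+G(\theta)+1-G(1-\theta).$$
The functions $H^n\circ(F^n)^{-1}$ are nondecreasing and $G$ is uniformly continuous, so this bound holds uniformly in $u$. Thus $\limsup_n\rho_n(G)\le G(\theta)+1-G(1-\theta)$. Letting $\theta\downarrow0$ shows that $G$ is reachable.

**Step 5. The prize is nondegenerate.** For $0<s<1$, the CDF $G(u)=u-su(1-u)$ belongs to $\mathcal P$ and strictly dominates $I$. By (5) and (A3), it is not reachable.

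If $\bar\phi<1$, then $\int\phi\,dG\le(1+s)\bar\phi<1$ for small $s$. If $\phi$ is constant, then $\int_\theta^1\phi\,dG\le1-G(\theta)<1$. In either case (6) holds, which is a contradiction. Hence $\phi$ is a prize and $\bar\phi=1$.

**Step 6. Containment.** Suppose $\int\phi\,dG\le1$. Mix $G$ with an arbitrarily small amount of a CDF that $I$ strictly dominates. By (1), the inequality becomes strict, so the mixture satisfies (6). Since the reachable set is closed, $G$ is reachable.

Now let $F\in\mathcal C_\phi(\nu)$. Each $G_k=F_k\circ F^{-1}$ satisfies $\int\phi\,dG_k=U(F_k,F)\le1$ and is therefore reachable. By (5) and (A1), $F\in\mathcal C(F,F_1,\dots,F_K)$. Since $F\in\operatorname{conv}\nu$, (A4) gives $F\in\mathcal C(\nu)$.

**Step 7. Minimality and uniqueness.** Suppose $\mathcal C_\psi\subseteq\mathcal C_\phi$ for two prizes. For $h\in C_c^\infty(0,1)$ and small $t>0$, apply (1) to the instance $(I,I+th)$. It shows that $\int h\,d\psi\ge0$ implies $\int h\,d\phi\ge0$.

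Applying this to $\pm h$, the kernel of the first functional is contained in that of the second. Both measures are positive and nonzero, so $d\phi$ is a positive multiple of $d\psi$. Hence $\mathcal C_\psi=\mathcal C_\phi$. Together with Step 6, this proves part 1 and the uniqueness claim.

**Step 8. Tie-breaking.** Assume also (A5). We first show that
$$F\in\mathcal C(F,G)\quad\Longrightarrow\quad U(F,G)\ge\bar\phi .\tag{7}$$
Suppose instead that $U(F,G)<\bar\phi$. Mix $F$ with a small amount of a strictly dominating CDF. The result $F'$ strictly dominates $F$ and still satisfies $U(F',G)\le\bar\phi$. Then $G\in\mathcal C_\phi(F',G)\subseteq\mathcal C(F',G)$, contrary to (A5).

The reverse inclusion follows by the limiting argument of Minty (1962). Let $F\in\mathcal C(\nu)$, and put $G_s=(1-s)F+sF_k$ for $0<s<1$. By (4) and (7), $U(F,G_s)\ge\bar\phi$. Since
$$\bar\phi=U(G_s,G_s)=(1-s)U(F,G_s)+sU(F_k,G_s),$$
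we obtain $U(F_k,G_s)\le\bar\phi$. Let $s\downarrow0$ and use the lower semicontinuity in Lemma 11. This gives $U(F_k,F)\le\bar\phi$ for every $k$, so $\mathcal C=\mathcal C_\phi$.

Statement (7) is now the reciprocity property of Lemma 12. Hence $\phi$ is a step or is convex.

Conversely, let $\phi$ be a step or convex, and let $F\in\mathcal C_\phi(F,G)$. Lemma 12 gives $U(F,G)\ge\bar\phi$. If $F'$ strictly dominates $F$, then (1) gives $U(F',G)>\bar\phi$. So $G\notin\mathcal C_\phi(F',G)$, which is (A5). ∎

### A.2 Proof of the Lower Bound for Single-Arm Scores (Theorem 5)

To *worsen* an arm means to replace its CDF by one that it dominates. Say that $S$ has a *spoiler* if some sole winner ceases to be the sole winner when another arm is worsened. Steps 1 and 2 show that a score with no spoiler is a quantile rule. Steps 3–5 derive the lower bounds from a spoiler.

**Step 1. Without a spoiler, the winners come from a ranking.** Write $F\succ G$ if some instance has a sole winner with law $F$ and another arm with law $G$. This relation is open and scale invariant.

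It is also asymmetric. Given witnesses for $F\succ G$ and $G\succ F$, worsen all their remaining arms to a common law $B$. Both of the first two arms would then be sole winners of $(F,G,B,\dots,B)$.

Write $F\succeq G$ when $G\succ F$ fails. If $F$ dominates $G$, then $F\succeq G$. Otherwise, worsening $F$ to $G$ in a witness for $G\succ F$ would give $G\succ G$. We record three more facts.

(a) *If $a$ is a winner and $b\ne a$, then $F_a^{[\eta]}\succ F_b$ for all $\eta>0$, and $F_a\succeq F_b$.* The first claim follows from (S3) and (S4). The second follows from the first by openness and asymmetry.

For laws $F,G,H$, put $B=\max(F,G,H)^{[-1]}$. Since $F$ dominates $B^{[1]}$, fact (a) shows that an arm with law $B$ cannot win against an arm with law $F$.

(b) *If $F\succeq G$, then $F^{[\eta]}\succ G$ for all $\eta>0$.* In $(F,G,B,\dots,B)$, no copy of $B$ wins and arm 2 is not the sole winner. So arm 1 is a winner, and (a) applies.

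(c) *There is no cycle $F\succ G\succ H\succ F$.* One of the first three arms wins $(F,G,H,B,\dots,B)$, and (a) applies.

It follows that $\succeq$ is transitive. Indeed, suppose $F\succeq G\succeq H\succ F$. By (b) and openness, choosing first $\eta>0$ and then $\eta'>0$ small gives the cycle $H\succ F^{[\eta]}\succ G^{[\eta']}\succ H$, contrary to (c).

Finally, suppose $F_a\succeq F_b$ for all $b$. By (b) and (a), no arm other than $a$ wins $\nu^{a,\eta}$ for $\eta>0$. By continuity, $a$ wins $\nu$. Thus the winners are exactly the $\succeq$-maximal arms.

**Step 2. The ranking is by a quantile.** This is a version of the results of Gevers (1979) and Chambers (2007), proved here for our domain.

Let $\mathcal Q=\{G\in\mathcal P:G\succeq I\}$. This set is closed in $\mathcal P$. By transitivity and scale invariance, it is closed under composition, and it contains every member of $\mathcal P$ that dominates one of its members. By (b), it omits $I^{[-1]}$.

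Suppose that every $\tau\in(0,1)$ satisfies $G(\tau)>\tau$ for some $G\in\mathcal Q$. Fix $x\in(0,1)$, and let $s=\sup_{G\in\mathcal Q}G(x)\ge x$. If $s<1$, composing with a member of $\mathcal Q$ that moves $s$ upward would exceed the supremum. So $s=1$, and some $G\in\mathcal Q$ has $G(x)>1-x$.

For any $H\in\mathcal P$, the CDF $\min(G,H)$ then belongs to $\mathcal Q$ and is within $\max\{H(x),x\}$ of $H$. Letting $x\downarrow0$ gives $\mathcal Q=\mathcal P$, a contradiction.

Hence some $\tau\in(0,1)$ satisfies $G(\tau)\le\tau$ for all $G\in\mathcal Q$. Conversely, if $G(\tau)<\tau$, then $G^{-1}\notin\mathcal Q$. This means $I\succ G^{-1}$, and so $G\succ I$. By closedness, $\mathcal Q=\{G:G(\tau)\le\tau\}$. Therefore $F\succeq G$ exactly when $F^{-1}(\tau)\ge G^{-1}(\tau)$.

**Step 3. A spoiler gives hard pairs at every scale.** Suppose that arm $a$ ceases to be the sole winner when $F_j$ is worsened to $F_j'$. Define $\nu(s,\eta)$ by giving arm $j$ the law $(1-s)F_j+sF'_j$ and arm $a$ the law $F_a^{[\eta]}$.

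By (S2)–(S4), there are $\gamma>0$ and a nondegenerate compact interval $J$ of negative numbers such that
$$M_a(\nu(0,\eta))\ge\gamma\quad\text{and}\quad M_a(\nu(1,\eta))<0\qquad\text{for }\eta\in J .$$
For all $s\in[0,1]$ and $\eta\in J$, (S3) gives $M_j(\nu(s,\eta))\le M_j(\nu(0,\eta))\le-\gamma$. So arm $j$ has gap at least $\gamma$ throughout the family.

For each $\eta\in J$, choose $s(\eta)$ with $M_a(\nu(s(\eta),\eta))=0$. By (S3) and (S4),
$$\lambda(\eta):=\inf_{\eta'\in J\setminus\{\eta\}}\frac{M_a(\nu(s(\eta),\eta'))}{\eta'-\eta}>0 .$$
By countable subadditivity, some set $E=\{\eta:\lambda(\eta)\ge\lambda_0\}$ with $\lambda_0>0$ has outer measure $m>0$.

Given $n$, split $[0,1]$ into $n$ equal intervals. The map $s(\cdot)$ sends a part of $E$ with outer measure at least $m/n$ into one of them. So there are $\eta_1,\eta_2\in E$ with
$$\eta_2-\eta_1\ge\frac m{2n}\qquad\text{and}\qquad|s(\eta_1)-s(\eta_2)|\le\frac1n .$$
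Let $\bar\eta$ be their midpoint, and put $\nu_+=\nu(s(\eta_1),\bar\eta)$ and $\nu_-=\nu(s(\eta_2),\bar\eta)$. Then
$$M_a(\nu_+)\ge\frac{\lambda_0m}{4n},\qquad M_a(\nu_-)\le-\frac{\lambda_0m}{4n}.$$

By (S2), both leads are $O(1/n)$ in absolute value. The two instances differ only in arm $j$. Its densities are bounded above and below, so the divergence between its two laws satisfies $\mathrm{KL}\le\chi^2=O(n^{-2})$ in both directions.

**Step 4. Proof of part 1.** On any instance where $a$ is not the sole winner, a $\delta$-correct algorithm returns $a$ with probability at most $\delta$. To see this, improve another winner by a shift $\eta>0$, making it the sole winner. As $\eta\downarrow0$, the law of each finite initial part of the run converges in total variation. So the probability of returning $a$ by any fixed time is at most $\delta$.

Lemma 14 applied to $\nu_+$ and $\nu_-$ now gives $\mathbb E_{\nu_+}[N_j]\ge c'n^2\log(1/(2.4\delta))$ for a constant $c'>0$. Since $\Delta^S_{\min}(\nu_+)=\Theta(1/n)$, part 1 follows.

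**Step 5. Proof of part 2.** Apply Step 3 with three arms $a,b,j$. For large $n$, the sole winners of $\nu_+$ and $\nu_-$ are $a$ and $b$, each with lead $\Theta(1/n)$.

Consider the four-arm instance that contains both laws of arm $j$. At least one of $a,b$ is not its sole winner. By symmetry between $(a,\nu_+)$ and $(b,\nu_-)$, assume that it is $a$.

In $\nu_+$, replace arm $j$ by $K-2$ copies, which leaves the scores unchanged. Switching any one copy to the other law produces either the set of four laws above or, when $K=3$, the instance $\nu_-$. In both cases $a$ is no longer the sole winner. Step 4 therefore applies to each copy. ∎

### A.3 Proof of the Gap-Based Lower Bound (Theorem 7)

We use a rescaling of the two-block family of Sim and Kim (2026). Let $e(u)=\min(u,1-u)$ and $G_\theta=I-\theta e$ for $|\theta|\le1/2$. The densities lie in $[1/2,3/2]$, and mixing these laws averages their parameters.

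Let $\theta'\ge\theta$. Since $e\circ G_\theta^{-1}\ge\frac23e$, identity (1) gives
$$U(G_{\theta'},G_\theta)-\bar\phi=(\theta'-\theta)\int e\circ G_\theta^{-1}\,d\mu\ge\tfrac23\kappa(\theta'-\theta).$$
The density ratio is at most 3, so lowering ranks by $\epsilon$ reduces the payoff by at most
$$3\int_0^1\big[\phi(u)-\phi((u-\epsilon)_+)\big]\,du\le3\epsilon .$$
Thus, on any instance $(G_{\theta_1},\dots,G_{\theta_K})$, all $\epsilon$-optimal weights satisfy
$$\max_k\theta_k-\sum_kw_k\theta_k\le4.5\,\epsilon/\kappa .\tag{8}$$

Take $\theta_1=0$ and $\theta_a=-\Delta_a/\kappa$ for $a\ge2$. Then $F^\star=I$, and (1) gives the required gaps. By (8), $\epsilon$-optimal weights have $w_a\le0.45$ for each $a\ge2$. If the sign of one $\theta_a$ is reversed, (8) instead forces $w_a\ge0.55$. Moreover,
$$\mathrm{KL}(G_{\theta_a}\|G_{-\theta_a})\le\frac{4\theta_a^2}{1-\theta_a^2}\le\frac{6\Delta_a^2}{\kappa^2}.$$
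Lemma 14, applied to the outputs with $w_a<1/2$, completes the proof. ∎

## B. Novel Technical Results

### B.1 Basic Properties of Rank Contests

**Lemma 11.** *Let $\phi$ be a prize. For any continuous CDFs $F_1,\dots,F_K$ on $\mathbb R$, some $w$ satisfies $U(F_k,F_w)\le\bar\phi$ for all $k$. The function $U$ is lower semicontinuous on $\mathcal P^2$, and $\mathcal C_\phi$ satisfies (A1)–(A4).*

*Proof.* The prize is nonnegative and lower semicontinuous. By Fatou's lemma, each set $E_k=\{w:U(F_k,F_w)\le\bar\phi\}$ is closed. Since $\sum_{k:w_k>0}w_kU(F_k,F_w)=\bar\phi$, every $w$ belongs to some $E_k$ with $w_k>0$. Lemma 16 gives a common point of these sets.

On $\mathcal P^2$ we have $U(G,F)=\int_0^1\phi(F\circ G^{-1}(u))\,du$, and inversion is continuous on $\mathcal P$. Fatou's lemma gives lower semicontinuity and hence (A2). Requirement (A3) follows from (1) and linearity in the first argument. Requirements (A1) and (A4) are immediate from the definition. ∎

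### B.2 Prizes with Reciprocity

**Lemma 12.** *The implication*
$$U(G,F)\le\bar\phi\quad\Longrightarrow\quad U(F,G)\ge\bar\phi\tag{9}$$
*holds for all $F,G\in\mathcal P$ if and only if $\phi$ is a step or is convex. In those cases it also holds for $G\in\mathcal P$ and any continuous CDF $F$ on $\mathbb R$.*

*Proof.* **Step 1. Sufficiency.** Let $\phi$ be convex, and put $H=(F+G)/2$. Then
$$\bar\phi=U(H,H)\le\tfrac12U(H,F)+\tfrac12U(H,G)=\tfrac14\big(2\bar\phi+U(G,F)+U(F,G)\big),$$
which implies (9).

For a step, we may take $\phi(u)=\mathbb I(u>\tau)$. Put $q_F=\max\{x:F(x)\le\tau\}$, so that $U(G,F)=1-G(q_F)$. If this is at most $1-\tau$, then $q_F\ge q_G$, because $G$ is strictly increasing on $[0,1]$. Hence $U(F,G)=1-F(q_G)\ge1-\tau$.

**Step 2. A second-order condition.** Assume (9) on $\mathcal P$. For $h\in C_c^\infty(0,1)$, define
$$Q(h)=\int hh'\,d\mu=\tfrac12\int(h^2)'\,d\mu .$$
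Let $g_t\in\mathcal P$ be the flow of the vector field $h$, so that $g_t^{-1}=g_{-t}$. Taylor expansion gives
$$X(t):=\int(g_t-I)\,d\mu=t\int h\,d\mu+\frac{t^2}2Q(h)+O(t^3).$$
By (1) and (9), $X(t)$ and $X(-t)$ cannot both be positive. Therefore
$$\int h\,d\mu=0\quad\Longrightarrow\quad Q(h)\le0.\tag{10}$$

Suppose $\phi$ is not a step, so the support of $\mu$ has at least two points in $(0,1)$. Each point of $(0,1)$ then lies in an open interval $J$ for which some $h_1\in C_c^\infty(0,1)$ vanishes on $J$ and has $\int h_1\,d\mu=1$. Applying (10) to $h-(\int h\,d\mu)h_1$ gives
$$Q(h)\le|Q(h_1)|\Big(\int h\,d\mu\Big)^2\qquad\text{for all }h\in C_c^\infty(J).\tag{11}$$

**Step 3. There are no atoms.** Suppose $\mu$ has an atom at $u_0\in J$. Choose $\zeta\in C_c^\infty(J)$ with $\zeta(u_0)=1$, and put
$$f_n(u)=\zeta(u)\big(2+\arctan n(u-u_0)\big).$$
The functions $f_n$ are uniformly bounded. The products $f_nf_n'$ are uniformly bounded below and tend to infinity at $u_0$. Thus $Q(f_n)\to\infty$, contrary to (11).

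**Step 4. Convexity.** For $h\in C_c^\infty(J)$, we have $Q(h)=Q(h\cos nu)+Q(h\sin nu)$. By (11),
$$Q(h)\le|Q(h_1)|\,\Big|\int h(u)e^{inu}\,d\mu(u)\Big|^2\qquad\text{for every integer }n .$$
The measure $h\,d\mu$ has no atoms, so averaging over $n$ with Lemma 17 gives $Q(h)\le0$.

Given $0\le\chi\in C_c^\infty(J)$, choose $\zeta\in C_c^\infty(J)$ equal to one on its support. Take $h=\zeta\sqrt{\chi+s}$, so that $h^2=\chi+s\zeta^2$. Letting $s\downarrow0$ gives
$$\int\chi''\phi\,du=-\int\chi'\,d\mu\ge0 .$$
The prize is continuous by Step 3, so it is convex on $J$. These intervals cover $(0,1)$, and hence $\phi$ is convex. ∎

### B.3 Regularity of Three Existing Scores

**Lemma 13.** *The dominance score, the winning probability, and the Borda score $\frac1{K-1}\sum_{k\ne a}\int F_k\,dF_a$ are regular. None is a quantile rule.*

*Proof.* Property (S1) is clear. Let $m_a$ be, respectively, the minimum, the product, or the average of the CDFs $F_k$ with $k\ne a$. The last two scores equal
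$$\int m_a\,dF_a=\int(1-F_a)\,dm_a .$$
For the dominance score, Fubini's theorem gives
$$D_a=\int\min(F_a,m_a)\,dF_a=\int\big(1-\max(F_a,m_a)\big)\,dm_a .$$
These formulas prove (S2). They also show that improving an arm weakly raises its own score and weakly lowers all others, which proves (S3).

For (S4), it is therefore enough that $S_a$ change at a positive rate. We have $\partial_\eta F^{[\eta]}=-F(1-F)$ at $\eta=0$, and $m_a$ is strictly increasing. This settles the last two scores. It also settles the dominance score whenever the open set $\{F_a>m_a\}$ is nonempty.

In the remaining case, $F_a=\min_kF_k$ and $D_a=1/2$. Every arm tied with $a$ then has CDF $F_a$, so $m_a=F_a$. For $\eta<0$, the score of $a$ is $1/2+\eta/6+o(\eta)$. For $\eta>0$, it stays at $1/2$, while each formerly tied arm has score $1/2-\eta/6+o(\eta)$. This proves (S4).

Finally, given $\tau$, choose $F\le I$ in $\mathcal P$ with $F\ne I$ and $F(\tau)=\tau$. All arms of $(F,I,\dots,I)$ have the same $\tau$-quantile, but arm 1 is the sole winner under each of the three scores. ∎

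## C. Technical Lemmas

**Lemma 14 (Change of measure; Kaufmann et al., 2016, Lemma 1).** *Let $\nu,\nu'\in\mathcal P^K$ and $\delta\in(0,1/2)$. Suppose an algorithm stops with an output in a given set with probability at least $1-\delta$ under $\nu$, and at most $\delta$ under $\nu'$. Then*
$$\sum_{a:\,F_a\ne F'_a}\mathbb E_\nu[N_a]\,\mathrm{KL}(F_a\|F_a')\ge\log\frac1{2.4\delta}.$$

This form follows by applying the cited lemma to the run truncated at time $t$ and letting $t\to\infty$.

**Lemma 15 (Massart, 1990).** *The empirical CDF $\hat F$ of $n$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ for all $x>0$.*

**Lemma 16 (Knaster–Kuratowski–Mazurkiewicz).** *Let $E_1,\dots,E_K$ be closed subsets of the probability simplex in $\mathbb R^K$. If every $w$ in the simplex belongs to some $E_k$ with $w_k>0$, then $\bigcap_kE_k\ne\emptyset$.*

**Lemma 17 (Wiener).** *If $\sigma$ is a finite signed measure on $[0,1]$ without atoms, then*
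$$\frac1{2N+1}\sum_{|n|\le N}\Big|\int e^{inu}\,d\sigma(u)\Big|^2\longrightarrow0\qquad\text{as }N\to\infty .$$

## D. Limitations

1. The classification concerns distributions in $\mathcal P$. It determines the restriction to $\mathcal P$ of any criterion on a larger class that satisfies (A1)–(A5). It does not determine how rewards with atoms are treated.
2. The gap-dependent bound requires a step or a bounded convex prize. For other prizes we prove only the $\tilde O(K/\epsilon^2)$ bound. For nonconvex prizes other than steps, we do not give an efficient method for solving (3).
3. Theorem 10 bounds the total number of pulls, and its optimality is over instances with prescribed gaps. It does not bound each arm's pulls by that arm's own gap, and we have not optimized its logarithmic factors.
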